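# Contamination without Bias: Huber's Minimax Variance for a Typical Coefficient in Sparse Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider sparse linear regression with a fixed design, where a fraction $\varepsilon$ of the measurements is corrupted by an adversary who knows the design. In the worst case, such corruption causes a bias that does not vanish with the sample size. We show that for a coefficient whose position is random, it only inflates the variance. If the design has nearly orthogonal rows and well spread entries, a deterministic error vector is no more harmful than i.i.d. noise with the same histogram. In particular, for every $\varepsilon<1$ and nearly linear sparsity, the asymptotic minimax risk equals Huber's minimax variance, although the contamination need be neither symmetric nor independent of the design. We also construct confidence intervals of length $O(n^{-1/2})$ whose coverage holds in finite samples for all designs and error vectors.

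*Keywords:* robustness, average case analysis, Fisher information, Lasso, confidence intervals

## 1. Introduction

Let $Y\in\mathbb R^n$ follow the contaminated linear model
$$Y=X\beta_*+e,\qquad e=\sqrt n\,\theta_*+\xi. \tag{1}$$
Here $X\in\mathbb R^{n\times p}$ is deterministic with columns of length $\sqrt n$, the vector $\beta_*$ has at most $s$ non-zero entries, $\xi$ is dense noise, and $\theta_*$ carries $o\le\varepsilon n$ outliers. A standard estimator is the robust Lasso, which solves
$$\min_{\beta,\theta}\ \frac1{2n}\|Y-X\beta-\sqrt n\,\theta\|^2+\lambda_s\|\beta\|_1+\lambda_o\|\theta\|_1. \tag{2}$$

Outliers adapted to the design produce a bias. The minimax squared error contains the term $\varepsilon^2$ [8], which (2) attains up to logarithms [5]. Clean Gaussian covariates help very little: even for $p=1$, the optimal error is of order $n^{-1/2}+\varepsilon/\sqrt{\log(2+n\varepsilon^2)}$ [6]. For $\varepsilon\ge1/2$, the worst-case error is unbounded.

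The usual way to remove the bias is to make the contamination random. Huber's minimax theory [13] assumes i.i.d. symmetric errors, and the consistency results for fixed designs in [7] also rely on independence and symmetry. Minsker and Shen [16], extending the average case analysis of Candès and Plan [3], draw the supports and signs of both $\beta_*$ and $\theta_*$ at random. Under verifiable conditions on $X$, they allow $o\lesssim n/\log p$ and obtain coordinatewise errors of order $\sqrt{\log(p)/n}$ when all non-zero entries are large.

Of their two genericity assumptions, the one on the outliers is harder to defend, since corruption is often systematic and related to the covariates. This leads to our **main question:** *what do arbitrary outliers cost if nothing is generic except the position of the coefficient being estimated?*

We find that they cost exactly as much as symmetric i.i.d. outliers. Part of the reason is elementary. For a bounded score function $\psi$, the vector $X^\top\psi(e)$ has limited energy, so a randomly placed coefficient receives only an average share of the bias. The difficulty lies in the other coefficients. Their contribution must be removed before $\psi$ is applied, but it cannot be estimated consistently. We therefore inject artificial coefficients into the data and select, among all candidates for this contribution, one that recovers the injected coefficients well. The selected candidate need not be close to the truth.

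The resulting bound depends on a fixed vector only through its histogram, as in Robbins' compound decision theory [18]. It extends the efficiency bound of adaptive estimation [1] beyond i.i.d. errors. Averaging over coordinates has been used for inference without adversarial contamination by Li and Sur [14], for rotationally invariant designs, and is advocated in [11].

### 1.1. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $X_j$ for the $j$-th column of $X$, and $X_B$ for the submatrix with columns in $B\subseteq[p]$. We set $x\wedge y=\min(x,y)$. The standard normal density and distribution function are $\varphi$ and $\Phi$. Limits are taken as $n\to\infty$, with $p,s,X$ and the distribution of the data depending on $n$.

## 2. Main results

We begin with the definitions and assumptions.

**Definition 2.1.** Given a random index $J\in[p]$, let $\beta'$ be $\beta_*$ with its $J$-th entry set to zero. We call $J$ **typical** if
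$$\mathbb P(J=j\mid\beta',e)\le\frac1{p-s}\quad\text{for all } j.$$
The risk of a possibly randomized estimator $\hat\beta=\hat\beta(X,Y)$ is
$$\mathcal R_C(\hat\beta)=\mathbb E\big[n(\hat\beta_J-\beta_{*,J})^2\wedge C\big],\qquad C>0.$$

Suppose that $s$ prescribed values are placed at uniformly random positions, independently of $e$. Then a uniformly chosen element of the support is typical, and $\mathcal R_C$ is the average risk over the *non-zero* coefficients. Random signs are not needed. A uniformly chosen zero coordinate is typical as well. The definition allows $e$ to depend on $X$ and $\beta'$ in any way.

We call $v_0$ a *lower bound for the risk* in a model if the following holds. For each $v<v_0$ there is $C$ such that every sequence of estimators has $\liminf\mathcal R_C>v$ along some sequence of distributions from the model.

**Definition 2.2.** The **histogram** of the errors is $F_n=\frac1n\sum_i\delta_{e_i}$. The **Fisher information** of a sub-probability measure $F\neq0$ is given by
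$$\frac1{I(F)}=\inf\Big\{\frac{\int\psi^2\,dF}{(\int\psi'\,dF)^2}:\ \psi\in C_c^1(\mathbb R),\ \int\psi'\,dF\ne0\Big\}.$$
For a set $\mathcal F$ of such measures, $I(\mathcal F)=\inf_{F\in\mathcal F}I(F)$.

This is Huber's definition, and it gives $\int (f')^2/f$ for an absolutely continuous density $f$ [13, Chapter 4]. Sub-probability measures form a compact metric space under vague convergence, which lets huge outliers escape to infinity. We write $F_n\to\mathcal F$ if the distance from $F_n$ to $\mathcal F$ tends to zero in probability.

**Assumption 2.1.** The index $J$ is typical, and $\|X\beta'\|\le M\sqrt n$ with probability tending to one, where $M=M_n\ge2$.

**Assumption 2.2.** $\limsup\|X\|^2/p\le\Gamma$ for a constant $\Gamma$.

**Assumption 2.3.** Let $\mu=\max_{i,j}|X_{ij}|/\sqrt n$ and $\omega=\|W\|/\sqrt{np}$, where $W_{ij}=X_{ij}^2-1$. Then
$$\delta\log^8M\to0,\qquad\text{where }\ \delta:=\frac{s\log(\mathrm ep/s)}n+\mu+\omega^2.$$

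The quantities $\|X\|,\mu,\omega$ can be computed from the design. No coherence condition is imposed, and columns may even coincide. Any $n$ rows of a Hadamard matrix of order $p$ give $\Gamma=1$, $\omega=0$ and $\mu=n^{-1/2}$.

If the signal strength $M$ is bounded, the sparsity condition is $s\log(\mathrm ep/s)=o(n)$. If $M$ is polynomial in $p$, it suffices that $s=o(n/\log^9p)$. Neither $\beta_{*,J}$ nor the size of the outliers is restricted.

### 2.1. Arbitrary errors

**Theorem 2.1.** *Let Assumptions 2.1–2.3 hold.*

*(i) There is an estimator $\hat\beta$, constructed from $X$, $s$ and $M$ only, with the following property. If $\mathcal F$ is vaguely closed, $0\notin\mathcal F$ and $F_n\to\mathcal F$, then*
$$\limsup\mathcal R_C(\hat\beta)\le\frac{\Gamma}{I(\mathcal F)}\quad\text{for every } C.$$

*(ii) If the errors are i.i.d. with law $F$ and $I(F)<\infty$, then $1/I(F)$ is a lower bound for the risk.*

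Thus, when $\Gamma=1$, *no arrangement of the errors is worse than a random one*. The factor $\Gamma$ cannot be dropped. Repeating each row of a Hadamard design, together with its error, $\Gamma$ times multiplies $n$ and $\|X\|^2$ by $\Gamma$ and adds no information.

### 2.2. Gaussian noise with outliers

Fix $\sigma>0$ and $\varepsilon\in(0,1)$. In (1), let $\xi\sim N(0,\sigma^2I_n)$, and let $\theta_*$ vanish outside a set $\mathcal O$ that is independent of $\xi$ and has at most $\varepsilon n$ elements. The set may be tailored to the design. The values on it may depend on $X$, $\beta'$ and $\xi$. Define $\kappa$ and $I_\varepsilon$ by
$$\frac{2\varphi(\kappa)}\kappa-2\Phi(-\kappa)=\frac\varepsilon{1-\varepsilon},\qquad I_\varepsilon=(1-\varepsilon)(2\Phi(\kappa)-1).$$

**Theorem 2.2.** *In this model, under Assumptions 2.1–2.3, the estimator of Theorem 2.1 satisfies $\limsup\mathcal R_C(\hat\beta)\le\Gamma\sigma^2/I_\varepsilon$ for every $C$. Moreover, $\sigma^2/I_\varepsilon$ is a lower bound for the risk. For $\Gamma=1$, the asymptotic minimax risk is therefore exactly $\sigma^2/I_\varepsilon$.*

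The estimator knows neither $\sigma$ nor $\varepsilon$. The factor $1/I_\varepsilon$ is about $1.49$ at $\varepsilon=0.1$ and $5.93$ at $\varepsilon=0.5$, and it is finite for all $\varepsilon<1$. By contrast, for a prescribed coordinate of a $\pm1$ design the problem contains the contaminated location model, where the error is at least of order $\varepsilon\sigma$.

For bounded $M$, the sparsity range cannot be enlarged, even without outliers.

**Proposition 2.3.** *Let $p=n^3$, $M=2$, $e\sim N(0,I_n)$ and $s=\lceil cn/\log n\rceil$ for a fixed $c>0$. There are designs with $\Gamma=1$ and $\mu+\omega\to0$ for which $2\wedge \mathrm e^{c/2}>1$ is a lower bound for the risk under Assumption 2.1.*

### 2.3. Confidence intervals

Fix $\alpha\in(0,1)$ and an integer $d$ such that $\alpha d$ is a positive integer. To treat coordinate $j$, add $d-1$ other indices chosen uniformly without replacement, and call the resulting set $B$. Let $Z_B:\mathbb R^n\to\mathbb R^B$ be a possibly randomized map that depends on $j$ only through $B$ and is *equivariant*:
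$$Z_B(y+X_Bx)=Z_B(y)+x.$$
Let $Q_j$ be the $(\alpha d)$-th largest of the numbers $|Z_{B,k}(Y)|$, $k\in B\setminus\{j\}$, and set
$$\mathcal I_j=[Z_{B,j}(Y)-Q_j,\ Z_{B,j}(Y)+Q_j].$$
If $X_B$ is rank deficient, set $Q_j=\infty$ and $\mathcal I_j=\mathbb R$.

**Theorem 2.4.** *(i) If $J$ is typical, then for every design, every error distribution and every equivariant map,*
$$\mathbb P(\beta_{*,J}\notin\mathcal I_J)\le\frac{\alpha p}{p-s}.$$

*(ii) There is an equivariant map such that, under the conditions of Theorem 2.1(i),*
$$\limsup\mathbb E[nQ_J^2\wedge C]\le\frac{\Gamma}{\alpha I(\mathcal F)}\quad\text{for every } C.$$

Part (i) applies the rank argument of conformal prediction [20] and of negative controls [9] to the columns of $X$. Intervals with worst-case coverage cannot be this short. An unknown contamination level forces length of order at least $1/\sqrt{\log n}$ [15], and an unknown design covariance rules out length $n^{-1/2}$ when $s\gg\sqrt n/\log p$ [2].

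### 2.4. The robust Lasso

The estimator of Theorem 2.1 searches over all supports. When (2) predicts consistently, at however slow a rate, one convex program is enough. Put $\tau=\sqrt n\lambda_o$, let $\psi_\tau$ be the projection onto $[-\tau,\tau]$, and let $\check\beta$ solve (2) with the coordinates in $B\ni J$ left unpenalized. Here $d=1$ is allowed.

**Theorem 2.5.** *Let $J$ be typical, let Assumption 2.2 hold, and let $\delta\to0$. In the model of Section 2.2, let $\xi$ be independent of $(\beta',\theta_*)$, and let $\liminf\tau>0$ and $o\tau^2=O(n)$. Suppose that the solution $\tilde\beta$ of (2) for the data $X\beta'+e$ satisfies $\|X(\tilde\beta-\beta')\|^2/n\to0$ in probability. Then*
$$\sqrt n\,(\check\beta_B-\beta_{*,B})=\frac{X_B^\top\psi_\tau(e)}{\sqrt n\,F_n([-\tau,\tau])}+o_P(1).$$
*In particular, $\limsup\mathcal R_C\le\Gamma\sigma^2/I_\varepsilon$ for $\tau=\kappa\sigma$.*

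Prediction bounds such as [16, Theorem 2.2] supply the consistency hypothesis. The map $Y\mapsto\check\beta_B$ can be chosen equivariant, so it can also be used in Theorem 2.4(i).

*Remark 2.6.* These results do not contradict the worst-case lower bounds. The adversary can still spoil a vanishing fraction of all coordinates, but cannot aim at the ones that carry the signal. Corruption that depends on $J$ is excluded, and this includes overwriting a response in a way that erases the term $X_{iJ}\beta_{*,J}$. We do not know whether the bound of Theorem 2.1 is attainable in polynomial time in general, or whether the dependence on $\log M$ is needed.

# Supplementary Material

We write $A=X/\sqrt n$, with unit columns $a_j$ and entries $a_{ij}$, and set
$$m=X\beta',\qquad r=m+e,\qquad \Gamma_n=\|X\|^2/p.$$
Thus $Y=r+\sqrt n\,\beta_{*,J}\,a_J$. Since $\|X\|^2\ge n$, Assumption 2.2 and $\delta\to0$ imply $s/p\to0$.

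## A. Averaging over the columns

For a fixed $v\in\mathbb R^n$ and $k$ uniform on $[p]$, the definitions of $\Gamma_n$ and $\omega$ give
$$\mathbb E\langle a_k,v\rangle^2\le\Gamma_n\frac{\|v\|^2}n,\qquad \mathbb E\Big(\sum_i\big(a_{ik}^2-\tfrac1n\big)v_i\Big)^2\le\omega^2\frac{\|v\|^2}n. \tag{3}$$
Let $B$ be a uniformly random $d$-subset of $[p]$, and let $P_G$ be the coordinate projection onto a fixed $G\subseteq[n]$. Applying (3) to the off-diagonal and diagonal entries, we get the Frobenius norm bound
$$\mathbb E\Big\|A_B^\top P_GA_B-\frac{|G|}nI_d\Big\|_F^2\le d\omega^2+\frac{2d^2\Gamma_n}n. \tag{4}$$

For $A_B$ of full column rank, define
$$U_\tau(z,B)=\arg\min_{u\in\mathbb R^B}\sum_i\log\cosh\frac{(z-A_Bu)_i}\tau.$$
The minimizer exists and is unique, and $U_\tau(z+A_Bu,B)=U_\tau(z,B)+u$.

**Lemma A.1.** *Suppose that $|z_i|\le\tau$ for at least $\pi_0n$ indices $i$, and let $0<x\le1/(\mu\sqrt d)$. With probability at least $1-C_d\pi_0^{-2}(\Gamma_nx^{-2}+\omega^2)$ over $B$, the matrix $A_B$ has full column rank and $\|U_\tau(z,B)\|\le x\tau$. The constant $C_d$ depends only on $d$.*

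*Proof.* By scaling, take $\tau=1$. Let $G=\{i:|z_i|\le1\}$ and $c_0=\cosh^{-2}(2)$. The gradient of the objective at zero is $g=-A_B^\top\tanh(z)$, and $\mathbb E\|g\|^2\le d\Gamma_n$ by (3). Note that $1/n\le\mu^2\le x^{-2}$. By (4) and Markov's inequality, with the stated probability,
$$A_B^\top P_GA_B\succeq\frac{\pi_0}2I_d,\qquad\|g\|<\frac{c_0\pi_0x}4.$$
For $\|u\|\le x$ we have $\|A_Bu\|_\infty\le1$, so the Hessian at $u$ is at least $(c_0\pi_0/2)I_d$. On the sphere $\|u\|=x$, the objective therefore exceeds its value at zero by at least $c_0\pi_0x^2/4-\|g\|x>0$. Convexity finishes the proof. □

## B. Selection by injection

Fix $h>0$ and an integer $T\ge1$. Let $k_1,\dots,k_T$ be uniform on $[p]$ and $\zeta_1,\dots,\zeta_T$ uniform on $[-h,h]$, all independent. Put $\nu_t=\sum_{v\le t}\zeta_va_{k_v}$.

**Lemma B.1.** *Let $f_1,\dots,f_N:\mathbb R^n\times[p]\to\mathbb R$ and $\Lambda:\mathbb R\to[0,1]$ be measurable. There is a randomized rule $\hat f$ such that, for every $r\in\mathbb R^n$ and $\ell>0$,*
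$$\begin{aligned}
&\frac1p\sum_{j=1}^p\sup_{|u|\le\ell}\mathbb E\,\Lambda\big(\hat f(r+ua_j,j)-u\big)\\
&\qquad\le\min_{l\le N}\max_{t\le T}\mathbb E\,\Lambda\big(f_l(r+\nu_t,k_t)-\zeta_t\big)+\sqrt{\frac{\log N}{2T}}+\frac\ell{2h}.
\end{aligned}$$

*Proof.* On input $(y,j)$, the rule proceeds as follows.

1. Draw $(k_v,\zeta_v)_{v\le T}$ and an independent uniform $t\in[T]$. Reset $k_t=j$, and put $y_v=y+\nu_v$.
2. Compute the losses $\Lambda_v(l)=\Lambda(f_l(y_v,k_v)-\zeta_v)$.
3. Draw $\hat l$ from the distribution $w_t(l)\propto\exp\big(-\eta\sum_{v>t}\Lambda_v(l)\big)$, where $\eta=\sqrt{8\log(N)/T}$.
4. Return $\hat f(y,j)=f_{\hat l}(y_t,j)-\zeta_t$.

Steps 3 and 4 use only the vectors $y_v$ with $v\ge t$. On these vectors, replacing $y=r$ by $r+ua_j$ has the same effect as replacing $\zeta_t$ by $\zeta_t+u$. Hence $\hat f(r+ua_j,j)-u$ equals $\hat f(r,j)$ computed with $\zeta_t+u$ in place of $\zeta_t$. The laws of $\zeta_t$ and $\zeta_t+u$ are within $|u|/(2h)$ in total variation, so
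$$\mathbb E\,\Lambda(\hat f(r+ua_j,j)-u)\le\mathbb E\,\Lambda(\hat f(r,j))+\frac{|u|}{2h}.$$

Now let $y=r$ and let $j$ be uniform. After the reset, the pairs $(k_v,\zeta_v)$ are still i.i.d. and independent of $t$. Given these pairs, the expected loss is $T^{-1}\sum_t\sum_lw_t(l)\Lambda_t(l)$. This is the average loss of the exponential weights algorithm run in the order $T,T-1,\dots,1$. For arbitrary losses in $[0,1]$, it is at most
$$\min_l\frac1T\sum_t\Lambda_t(l)+\sqrt{\frac{\log N}{2T}}$$
by [4, Theorem 2.2]. Taking expectations proves the lemma. □

The use of a random round $t$ is the standard online-to-batch conversion. Its purpose here is to hide the coefficient of interest among the injected ones.

## C. Proofs

### C.1. Proof of Theorem 2.1

**Construction.** Put $K=\lceil\delta^{-1/8}\rceil$ and $L=\lceil\log_2M\rceil$. By Assumption 2.3, $L/K\to0$ and $\delta=O(K^{-8})$.

Let $\mathcal M$ be the set of vectors of norm at most $M\sqrt n$ that lie in the span of some $s$ columns. Take a $(\sqrt n/K)$-net $\mathcal N$ of $\mathcal M$ with $|\mathcal N|\le(\mathrm ep/s)^s(3MK)^s$, and set $T=\lceil K^2\log(K|\mathcal N|)\rceil$. Since $\log(K|\mathcal N|)=O(Ks\log(\mathrm ep/s))$,
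$$K^4T/n=O(K^7\delta)=O(1/K). \tag{5}$$
Fix a sequence $\psi_1,\psi_2,\dots\in C_c^\infty(\mathbb R)$ that is dense in $C_c^1(\mathbb R)$ for the norm $\|\psi\|_\infty+\|\psi'\|_\infty$. Set $\ell_q=2^qK$ and $\tau_q=2^q\sqrt K$.

Given $(y,j)$, start from $b=U_{\tau_L}(y,\{j\})$. For $q=L,L-1,\dots,0$, update
$$b\leftarrow b+\hat f_q(y-ba_j,j).$$
Here $\hat f_q$ is the rule of Lemma B.1, run with fresh randomness, with $h=K\ell_q$, and with the following candidates and loss.

- For $q\ge1$, the loss is $\Lambda(x)=\mathbf 1\{|x|>\ell_{q-1}\}$. The candidates are $f(y,k)=U_{\tau_q}(y-m',\{k\})$, $m'\in\mathcal N$.
- For $q=0$, the loss is $\Lambda(x)=(x^2\wedge\sqrt K)/\sqrt K$. The candidates are the Newton steps
$$f(y,k)=\frac{\sum_ia_{ik}\psi(y_i-m_i')}{\sum_ia_{ik}^2\psi'(y_i-m_i')},\qquad m'\in\mathcal N,\quad \psi\in\{\psi_1,\dots,\psi_K\}, \tag{6}$$
with $f=0$ if the denominator vanishes.

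At every stage, the last two terms in Lemma B.1 with $\ell=\ell_q$ sum to at most $2/K$. Call the final value $\hat b_j(y)$, and set $\hat\beta_j=\hat b_j(Y)/\sqrt n$.

**Reduction to fixed vectors.** By construction, $\hat b_j(y+ua_j)=\hat b_j(y)+u$. Hence $\sqrt n(\hat\beta_J-\beta_{*,J})=\hat b_J(r)$. As $J$ is typical and $s/p\to0$, it suffices to prove that
$$\limsup\ \frac1p\sum_j\mathbb E\big[\hat b_j(m+e)^2\wedge C\big]\le\frac\Gamma{I(\mathcal F)} \tag{7}$$
whenever $\mathbb P(m\in\mathcal M)\to1$ and $F_n\to\mathcal F$.

With probability tending to one, $m\in\mathcal M$ and $F_n$ is within some deterministic distance $\eta_n\to0$ of $\mathcal F$. Since the loss is bounded, we may replace $(m,e)$ by a nearly worst deterministic pair with these two properties. Passing to a subsequence, we may also assume that $F_n\to F\in\mathcal F$.

Because $F\ne0$, there are $c_1,\pi_0>0$ with $F_n([-c_1,c_1])\ge2\pi_0$ for large $n$. Fix $m_0\in\mathcal N$ with $\|m-m_0\|\le\sqrt n/K$. Implied constants below do not depend on $q$ or $t$.

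At stage $q$, write
$$r+\nu_t-m_0=z+\zeta_ta_{k_t},\qquad z=e+\Delta,\qquad\Delta=m-m_0+\nu_{t-1}.$$
The vector $z$ is independent of $(k_t,\zeta_t)$. The $\zeta_v$ are centered, so (5) gives
$$\mathbb E\|\Delta\|^2\le n/K^2+4^qK^4T=O(4^qn/K). \tag{8}$$

**Localization.** At most $4n/K$ entries of $m$ exceed $\tau_L/2$ in absolute value. For large $n$, at least $\pi_0n$ entries of $r$ thus lie in $[-\tau_L,\tau_L]$. Apply Lemma A.1 with $d=1$ and $x=\sqrt K/2$. On input $r$ with $j$ uniform, the initial value satisfies $|b|\le\ell_L$ with probability $1-O(1/K)$.

Let $q\ge1$. By (8), the expected number of entries of $\Delta$ exceeding $\tau_q/2$ in absolute value is $O(n/K^2)$. So, with probability $1-O(1/K)$, at least $\pi_0n$ entries of $z$ lie in $[-\tau_q,\tau_q]$. The candidate $m'=m_0$ has error
$$f(r+\nu_t,k_t)-\zeta_t=U_{\tau_q}(z,\{k_t\}).$$
Since $\ell_{q-1}=\tau_q\sqrt K/2$, Lemma A.1, applied conditionally on $z$, shows that its expected loss is $O(1/K)$.

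The input of stage $q$ is $r+ua_j$ with $u=-b$. Although $u$ depends on $j$ and on earlier stages, Lemma B.1 applies, because its supremum is inside the average over $j$. The probability that $|b|\le\ell_q$ before the stage and $|b|>\ell_{q-1}$ after it is therefore $O(1/K)$. Summing over $q$, we find that $|b|\le\ell_0$ before the last stage with probability $1-O(L/K)\to1$.

**The last stage.** Fix $\psi$ from the dense sequence with $\gamma:=\int\psi'dF\ne0$. It is among $\psi_1,\dots,\psi_K$ for large $n$. Consider (6) with $m'=m_0$ at the point $(r+\nu_t,k_t)$, and call its denominator $D$. We have $|\zeta_t|\le K^2$ and $\sum_i|a_{ik}|^3\le\mu$. Taylor's formula gives, whenever $D\neq0$,
$$f(r+\nu_t,k_t)-\zeta_t=\frac{\langle a_{k_t},\psi(z)\rangle+O(K^4\mu)}D,$$
and in all cases
$$D=\sum_ia_{ik_t}^2\psi'(z_i)+O(K^2\mu).$$
The functions $\psi'$ and $\psi^2$ are Lipschitz. By (3) and (8) with $q=0$,
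$$\mathbb E\Big(D-\int\psi'dF_n\Big)^2=O(1/K),\qquad\mathbb E\langle a_{k_t},\psi(z)\rangle^2\le\Gamma\int\psi^2dF+o(1).$$
For a fixed $\rho\in(0,1)$, it follows that $\mathbb P(|D|<\rho|\gamma|)=O(1/K)$. Hence
$$\mathbb E\big[(f(r+\nu_t,k_t)-\zeta_t)^2\wedge\sqrt K\big]\le\frac{\Gamma\int\psi^2dF}{\rho^2\gamma^2}+o(1).$$

Multiply the inequality of Lemma B.1 by $\sqrt K$, and note that $\sqrt K\ge C$ eventually. The average in (7) is then at most
$$\frac{\Gamma\int\psi^2dF}{\rho^2\gamma^2}+\frac2{\sqrt K}+O\Big(\frac{CL}K\Big)+o(1).$$
Let $n\to\infty$, then $\rho\to1$, and take the infimum over $\psi$. The result is $\Gamma/I(F)\le\Gamma/I(\mathcal F)$, which proves (i).

**Lower bound.** Take $\beta'=0$, let $J$ be uniform and independent of $e$, and reveal $J$ to the statistician. The observation is $(J,ba_J+e)$ with $b\in\mathbb R$. Since $\|a_j\|=1$ and $\mu\to0$, this family is locally asymptotically normal with information $I(F)$ [10, Chapter VI]. This holds conditionally along every sequence of values of $J$, and hence unconditionally.

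By the local asymptotic minimax theorem [19, Theorem 3.11.5], every sequence of estimators satisfies
$$\liminf\ \sup_b\ \mathcal R_C\ge\int\Big(\frac{x^2}{I(F)}\wedge C\Big)\varphi(x)\,dx.$$
The right side tends to $1/I(F)$ as $C\to\infty$. □

### C.2. Proof of Theorem 2.2

Let $\mathcal F$ consist of the sub-probability measures $F\ge(1-\varepsilon)N(0,\sigma^2)$. This set is vaguely closed and does not contain $0$. It contains
$$\tilde F_n=\Big(1-\frac{|\mathcal O|}n\Big)N(0,\sigma^2)+\frac1n\sum_{i\in\mathcal O}\delta_{e_i}.$$
Since $\mathcal O$ is independent of $\xi$, every bounded $g$ satisfies $\mathbb E(\int g\,d(F_n-\tilde F_n))^2\le\|g\|_\infty^2/n$. Hence $F_n\to\mathcal F$.

Huber showed that the least Fisher information of a probability measure in $\mathcal F$ is $I_\varepsilon/\sigma^2$, and that it is attained [13, Section 4.5]. Sub-probability measures do not lower this value, because $I$ is subadditive and missing mass can be restored by an arbitrarily flat Gaussian. Theorem 2.1(i) now gives the upper bound.

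For the lower bound, draw i.i.d. errors from Huber's least favorable law at a level $\varepsilon'<\varepsilon$. They have the required form with a Bernoulli($\varepsilon'$) set $\mathcal O$, except on the event $|\mathcal O|>\varepsilon n$, whose probability vanishes. Apply Theorem 2.1(ii) and let $\varepsilon'\uparrow\varepsilon$. □

### C.3. Proof of Proposition 2.3

We use a standard second moment computation, as in [17]. Let $X_j=\sqrt n\,g_j/\|g_j\|$ with independent $g_j\sim N(0,I_n)$. The columns of $X$ are independent and isotropic, with squared norm $n$. Those of $W$ are independent, with squared norm at most $n^2$ and second moment matrix of bounded norm. As $p=n^3$, the matrix Chernoff inequality gives $\Gamma_n\to1$ and $\omega\to0$ in probability. Gaussian tail bounds give $\mu\to0$.

Put $k=s-1$ and $v_0=2\wedge\mathrm e^{c/2}$. Let $J$ be uniform and let $S$ be a uniform $k$-subset of $[p]\setminus\{J\}$. Set
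$$\beta'_j=\sqrt{\frac{v_0-1}{kn}}\,\|g_j\|\,\mathbf 1\{j\in S\}.$$
The norms $\|g_j\|$ are independent of $X$, the index $J$ is typical given $X$, and $\|X\beta'\|^2/n\to v_0-1\le1$.

Compare the law of $(J,g_1,\dots,g_p,r)$ with the law under which $r\sim N(0,v_0I_n)$ is independent of the other variables. We use the Gaussian identity
$$\int\frac{dN(0,I+E_1)\,dN(0,I+E_2)}{dN(0,I)}=\det(I-E_1E_2)^{-1/2},\qquad \|E_1\|,\|E_2\|<1.$$
Applied to each row, it shows that the likelihood ratio has second moment
$$\mathbb E\big(1-(1-v_0^{-1})H/k\big)^{-n},$$
where $H$ is the overlap of two independent copies of $S$ given $J$. For $x\in[0,1]$ we have $1-(1-v_0^{-1})x\ge v_0^{-x}$, and $v_0^{n/k}\le p^{1/4}$ for large $n$. By Hoeffding's comparison of hypergeometric and binomial variables, the second moment is at most
$$\mathbb E\,p^{H/4}\le\exp\big(k^2p^{1/4}/(p-1)\big)\to1.$$

We can therefore fix a sequence of designs with all the properties above, along which the two conditional laws of $(J,r)$ are at total variation distance $o(1)$. The problem then reduces to estimating $b$ from $ba_J+N(0,v_0I_n)$. Its minimax risk is $\int(v_0x^2\wedge C)\varphi(x)dx$, which tends to $v_0$ as $C\to\infty$. □

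### C.4. Proof of Theorem 2.4

(i) By equivariance, $Z_{B,J}(Y)-\beta_{*,J}=Z_{B,J}(r)$, and $Z_{B,k}(Y)=Z_{B,k}(r)$ for $k\neq J$. The interval thus misses exactly when fewer than $\alpha d$ indices $k\in B\setminus\{J\}$ satisfy $|Z_{B,k}(r)|\ge|Z_{B,J}(r)|$. Given $B$ and $Z_B(r)$, at most $\alpha d$ choices of $J\in B$ have this property.

If $J$ is uniform and independent of $r$, then it is uniform on $B$ given $(r,B)$, and the probability of a miss is at most $\alpha$. For a typical $J$, probabilities increase by a factor of at most $p/(p-s)$.

(ii) Let $\hat b_k$ be the estimator of Section C.1 built for $(s+d,2M)$. These parameters also satisfy Assumption 2.3. Draw $w$ uniformly from $[-R,R]^B$, where $R=M\sqrt n/d$, and define
$$w'=w-U_{\tau_L}(y,B),\qquad\sqrt n\,Z_{B,k}(y)=\hat b_k(y+A_Bw')-w'_k.$$
The vector $y+A_Bw'$ does not change when $y$ is shifted within the range of $A_B$. Hence $Z_B$ is equivariant.

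As in Section C.1, we may take $(m,e)$ deterministic with $F_n\to F\in\mathcal F$, and $B$ uniform. By Lemma A.1 with $x=\sqrt K$, with probability tending to one $A_B$ has full column rank and
$$\|U_{\tau_L}(r,B)\|=O(MK)=o(R),$$
where we used $K=O(n^{1/8})$. For the input $y=r$, the laws of $(B,w')$ and $(B,w)$ are thus at total variation distance $o(1)$.

After replacing $w'$ by $w$, the quantity $\sqrt nZ_{B,k}(r)$ becomes
$$\hat b_k\Big(e+m+\sum_{l\in B\setminus\{k\}}w_la_l\Big).$$
The vector added to $e$ lies in the span of $s+d$ columns and has norm at most $2M\sqrt n$. A uniformly chosen element $k$ of $B$ is, given the others, uniform on $p-d+1$ indices. By (7),
$$\limsup\ \mathbb E\,\frac1d\sum_{k\in B}\big[nZ_{B,k}(r)^2\wedge C\big]\le\frac\Gamma{I(\mathcal F)}.$$
Finally, $\alpha d\,(nQ_J^2\wedge C)\le\sum_{k\in B}[nZ_{B,k}(r)^2\wedge C]$ by the definition of $Q_J$. □

### C.5. Proof of Theorem 2.5

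Let $V(y)$ be $n$ times the optimal value of (2) for the data $y$, and let $\tilde\beta(y)$ be a solution. The function $V$ is a Moreau envelope. It is therefore convex, with the 1-Lipschitz gradient
$$\nabla V(y)=\psi_\tau(y-X\tilde\beta(y)).$$
With probability tending to one, $B$ does not meet the support of $\beta'$. On that event, $\sqrt n(\check\beta_B-\beta_{*,B})$ minimizes $u\mapsto V(r-A_Bu)$. Since $J$ is typical, we may take $B$ uniform and independent of $(\beta',\theta_*,\xi)$.

By hypothesis, $\|\nabla V(r)-\psi_\tau(e)\|\le\|X(\tilde\beta(r)-\beta')\|=o_P(\sqrt n)$. Applying (3) conditionally gives
$$A_B^\top\big(\nabla V(m+e)-\psi_\tau(e)\big)=o_P(1). \tag{9}$$
Fix $u\in\mathbb R^d$. Replacing $\xi$ by $\xi-A_Bu$ changes the joint law by a likelihood ratio with second moment at most $\exp(d\|u\|^2/\sigma^2)$. By the Cauchy–Schwarz inequality, events of vanishing probability remain so. Hence (9) also holds with $e-A_Bu$ in place of $e$.

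Let $G=\{i:|e_i|\le\tau\}$ and $\gamma_n=|G|/n$. The vectors $\psi_\tau(e-A_Bu)$ and $\psi_\tau(e)-P_GA_Bu$ differ in coordinate $i$ by at most $|(A_Bu)_i|$. They differ only if $|e_i|$ is within $\mu\|u\|_1$ of $\tau$, which has probability $O(\mu)$ given $(B,\theta_*)$. Together with (4), this yields
$$A_B^\top\nabla V(r-A_Bu)=g_n-\gamma_nu+o_P(1),\qquad g_n=A_B^\top\psi_\tau(e).$$
Integrating the Lipschitz gradient along the segment from $0$ to $u$, we obtain
$$V(r-A_Bu)-V(r)=-\langle g_n,u\rangle+\frac{\gamma_n}2\|u\|^2+o_P(1).$$

Here $\gamma_n\ge(1-\varepsilon)(2\Phi(\tau/\sigma)-1)-o_P(1)$, which is bounded away from zero. Also $g_n=O_P(1)$ by (3), because $\|\psi_\tau(e)\|^2\le\|\xi\|^2+o\tau^2$. Minimizers of convex random functions with such a pointwise expansion equal $g_n/\gamma_n+o_P(1)$ [12, Basic Corollary]. This proves the first claim.

For $\tau=\kappa\sigma$, we have $\gamma_n\ge I_\varepsilon-o_P(1)$, and the equation defining $\kappa$ gives
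$$\frac1n\mathbb E\|\psi_\tau(e)\|^2\le(1-\varepsilon)\,\mathbb E\psi_\tau(\xi_1)^2+\varepsilon\tau^2=\sigma^2I_\varepsilon.$$
By (3), $\limsup\mathcal R_C\le\Gamma\sigma^2I_\varepsilon/I_\varepsilon^2=\Gamma\sigma^2/I_\varepsilon$. □
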